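# TWO SHARP BANDWIDTH THRESHOLDS FOR SIMULTANEOUS ERROR BARS ON GROWING GRIDS

Claude

*Autonomous unpublished manuscript*

A kernel estimate of a twice continuously differentiable regression curve in one variable is studied at $M\to\infty$ equally spaced points, with bandwidth $h=n^{-1/5+o(1)}$ and $Mh$ bounded. The joint distribution of its errors can be estimated consistently for every such curve if and only if $nh^5\log M$ is bounded. For the distribution of the largest studentized error, the condition is instead that $nh^5/\log M$ be bounded. The second threshold is reached by a wild bootstrap with imaginary multipliers. It yields error bars whose length has the minimax order and whose coverage is asymptotically exact, uniformly over a smoothness ball. The constructions allow heteroscedastic errors with three moments. The lower bounds hold already for normal errors and a uniform design.

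## 1. Motivation

Error bars around a kernel smooth must allow for noise and for bias. At the usual bandwidth $h\asymp n^{-1/5}$ the two are of equal order. Härdle and Marron (1991) showed that a wild bootstrap around an oversmoothed pilot curve reproduces both, for every curve with two continuous derivatives, provided the number of bars stays fixed. They asked for a version of their Theorem 1 in which the number of neighborhoods carrying bars may grow.

The obstacle is that the largest of $M$ standardized errors fluctuates only on the scale $(\log M)^{-1/2}$. A vanishing fraction of the bias can therefore ruin the coverage. Later work has dealt with bias in three main ways.

- It can be made negligible by undersmoothing, as in Neumann and Polzehl (1998).
- It can be estimated under further smoothness, as in Eubank and Speckman (1993) and, at a single point, Calonico, Cattaneo and Farrell (2018).
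- It can be replaced by a worst case bound, which is conservative, as in Knafl, Sacks and Ylvisaker (1985) and Armstrong and Kolesár (2020).

Giné and Nickl (2010), Bull (2012) and Chernozhukov, Chetverikov and Kato (2014) make such devices adaptive under self-similarity conditions. Genovese and Wasserman (2008) and Hall and Horowitz (2013) weaken the coverage requirement.

This paper determines what can be done with two derivatives and nothing more. We take one predictor, $h=n^{-1/5+o(1)}$, and an equally spaced grid with $M\to\infty$ and $Mh$ bounded. There are two answers. The *joint* distribution of the errors can be estimated for every curve exactly when
$$nh^5=O(1/\log M).$$
So at the usual bandwidth the requested theorem is false, for every resampling scheme and however slowly $M$ grows. But error bars need only the distribution of the *largest* error, and this can be estimated for every curve exactly when
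$$nh^5=O(\log M).$$
This range contains the usual bandwidth. It ends at the order of bandwidth that is optimal for the largest error. In both statements, necessity is proved for normal errors and a uniform design.

The reason for the gap is that the law of the maximum depends on the $M$ biases only through an average of a smooth function of them. That average can be estimated even though its terms cannot. We know of no earlier method that recovers the critical value of a kernel estimate, uniformly over a smoothness ball, when the bias is neither negligible nor estimable.

Several ingredients are borrowed. Estimating a functional through unbiased estimates of an approximating polynomial is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Adding imaginary noise to obtain unbiased estimates is due to Stefanski (1989) and Stefanski and Cook (1995). Closest in spirit is Armstrong, Kolesár and Plagborg-Møller (2022), where a few estimated moments of the biases control average coverage. Exact simultaneous coverage calls for a growing number of moments. The new step is to distribute them over a ladder of bandwidths. Our lower bounds combine standard perturbations with the classical category argument that turns pointwise convergence into local uniformity. Unlike the bound of Low (1997), they do not require uniform validity. Bull and Nickl (2013) give a bound of that kind for adaptive confidence sets.

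Section 2 gives the method and the theorems. Section 3 shows that the original bars fail on growing grids, and constructs an exact band. Section 4 contains the proofs.

## 2. Bootstrap error bars on a growing grid

Let $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$. The pairs $(X_i,\varepsilon_i)$ are independent with a common law, which stays fixed while $m$ ranges over $C^2=C^2[0,1]$. Put
$$\|m\|=\max_{r=0,1,2}\sup|m^{(r)}|,\qquad \mathcal B(m_0,L)=\{m\in C^2:\|m-m_0\|\le L\}.$$
The Nadaraya–Watson estimator with bandwidth $\ell$ is
$$\hat m_\ell(x)=\sum_i w_i(x,\ell)Y_i,\qquad w_i(x,\ell)=\frac{K((x-X_i)/\ell)}{\sum_{i'}K((x-X_{i'})/\ell)}.$$
Given the design, its bias is
$$b_\ell(x;m)=\sum_i w_i(x,\ell)m(X_i)-m(x).$$
The following are assumed throughout.

**Assumption 1.** $X$ takes values in $[0,1]$ and has a positive, twice continuously differentiable density $f$ there. Also $E(\varepsilon|X)=0$, the function $\sigma^2(x)=E(\varepsilon^2|X=x)$ is continuous and positive, and $\sup_xE(|\varepsilon|^3|X=x)<\infty$.

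**Assumption 2.** $K$ is a symmetric probability density supported in $[-1,1]$. It has a Lipschitz derivative on $\mathbb R$, and $K''$ has bounded variation. Write $c_K=\int K^2$ and $d_K=\int v^2K(v)\,dv$.

**Assumption 3.** The bandwidth $h=n^{-1/5+o(1)}$ is nonrandom. The grid is $x_k=\underline x+(\bar x-\underline x)k/M$, $k=1,\dots,M$, where $0<\underline x<\bar x<1$ are fixed, $M\to\infty$ and $Mh=O(1)$.

The quartic kernel satisfies Assumption 2. Assumption 3 lets the number of neighborhoods of length $2h$ that carry bars grow, while each holds boundedly many bars. By the *normal model* we mean the case in which $X$ is uniform and $\varepsilon$ is $N(0,1)$, independent of $X$. A statement holds for *generic* $m$ if the exceptions form a set of first category in $C^2$. Three numbers recur:
$$u=(2\log M)^{1/2},\qquad R=(nh^5)^{1/2},\qquad \lambda_n=u/R.$$
Here $u$ is the size of the largest standardized noise term, and $R$ is the order of the ratio of bias to standard error.

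Consider first the joint distribution
$$H_m(z)=P_m\{\hat m_h(x_k)-m(x_k)\le z_k\text{ for all }k\mid X_1,\dots,X_n\}.$$
Let $\hat\varepsilon_i=Y_i-\hat m_h(X_i)$. The wild bootstrap estimates $H_m$ by the distribution function $H^*$, given the data, of
$$b_h(x_k;\hat m_g)+\sum_iw_i(x_k,h)\hat\varepsilon_iW_i,\qquad k=1,\dots,M.\tag{2.1}$$
The $W_i$ are independent two-point variables with first three moments $0,1,1$. We take the pilot bandwidth to satisfy $n^{-1/7}\le g\to0$, which includes the order $n^{-1/9}$ recommended by Härdle and Marron.

**Theorem 1.** (a) *If $nh^5\log M$ is bounded, then $\sup_z|H^*(z)-H_m(z)|\to0$ in probability for every $m\in C^2$.*

(b) *In the normal model, if $nh^5\log M$ is unbounded, then for any estimator $\tilde H$ and generic $m$,*
$$\liminf_n P_m\Big\{\sup_z|\tilde H(z)-H_m(z)|\le1/3\Big\}=0.$$

For the joint distribution, then, the wild bootstrap works whenever anything does, and undersmoothing is unavoidable.

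Now consider the largest error. Put
$$s_k^2=\sum_iw_i(x_k,h)^2\sigma^2(X_i),\qquad \hat s_k^2=\sum_iw_i(x_k,h)^2\hat\varepsilon_i^2,\qquad T_n=\max_k\frac{|\hat m_h(x_k)-m(x_k)|}{\hat s_k}.$$
Let $F_m$ be the distribution function of $T_n$ given the design, and let $\beta_k=\beta_k(m)=b_h(x_k;m)/s_k$. With $\bar\Phi$ the standard normal tail, define for $t\ge0$
$$G_t(z)=\bar\Phi(t-z)+\bar\Phi(t+z),\qquad \Lambda(t)=\sum_kG_t(\beta_k).$$
The function $G_t$ is entire. A Poisson approximation will give $F_m\approx e^{-\Lambda}$, so the task is to estimate $\Lambda$.

The idea is as follows. Halve the bandwidth repeatedly, and write the bias as the sum of the changes in bias from one step to the next. Each change is the mean of an observable difference of two smooths. In standard error units, the $j$th change has order $R4^{-j}$, while the noise in its estimate has order $2^{j/2}$. We replace $G_t$ by a polynomial in these changes whose degree in the $j$th variable falls quickly with $j$. The noisy steps then enter only through low powers. Each term of $\Lambda$ is estimated with relative variance at most a small power of $M$, and summing over the grid removes this variance.

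To be precise, set $\gamma=10^{-4}$, $J=\lceil2\log_2u\rceil$ and
$$h_j=2^{-j}h,\qquad a_j=\gamma u4^{-j},\qquad r_j=\lceil30ua_j\rceil+2J.$$
Truncate the Taylor series of $G_t(y+z_1+\dots+z_J)$ to
$$Q_{t,y}(z)=\sum_{l_1=0}^{r_1}\cdots\sum_{l_J=0}^{r_J}G_t^{(l_1+\dots+l_J)}(y)\prod_{j=1}^J\frac{z_j^{l_j}}{l_j!}.\tag{2.2}$$
With $\iota=\sqrt{-1}$ and independent standard normal $V_i$, form the bootstrap responses
$$Y_i^*=Y_i+\iota\,\hat\varepsilon_iV_i.\tag{2.3}$$
The multipliers have second moment $-1$, so on average they cancel the noise in the data.

Fix a reference curve $m_0\in C^2$. The main choice is $m_0=0$, and others are needed only for Theorem 3(a). Let $v_{ikj}=w_i(x_k,h_{j-1})-w_i(x_k,h_j)$ and
$$Z^*_{kj}=\frac1{\hat s_k}\sum_iv_{ikj}\{Y_i^*-m_0(X_i)\},\qquad \hat y_k=\frac{b_h(x_k;m_0)}{\hat s_k}.$$
The estimate of $\Lambda$ is
$$\hat\Lambda(t)=\sum_kE^*Q_{t,\hat y_k}(Z^*_{k1},\dots,Z^*_{kJ}),\tag{2.4}$$
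where $E^*$ averages over the $V_i$. It is real by symmetry.

Let $\mathcal T$ be the set of multiples of $u^{-2}$ in $[0,u^2]$. For $t\ge0$ put $\hat F(t)=\exp\{-\max(\hat\Lambda(t'),0)\}$, where $t'$ is the largest point of $\mathcal T$ not exceeding $t$. For $t<0$ put $\hat F(t)=0$. The error bars are
$$\hat m_h(x_k)\pm\hat c_\alpha\hat s_k,\qquad \hat c_\alpha=\inf\{t:\hat F(t)\ge1-\alpha\}.\tag{2.5}$$

**Theorem 2.** *Suppose $nh^5=O(\log M)$. There is a constant $c>0$, depending only on $K$, $f$ and $\sigma$, such that for each fixed $m_0$ the following hold uniformly over $m\in\mathcal B(m_0,c\lambda_n)$. First,*
$$\sup_t|\hat F(t)-F_m(t)|\to0\quad\text{in probability}.$$
*Second, for each $\alpha\in(0,1)$, the bars (2.5) cover all the $m(x_k)$ with probability tending to $1-\alpha$, and $\hat c_\alpha=O_P(u)$.*

At the usual bandwidth $\lambda_n\to\infty$. The bars with $m_0=0$ are then asymptotically exact uniformly over every ball in $C^2$, and they use no knowledge of the radius, of $f$ or of $\sigma$.

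The growth of $M$ is what makes this possible. For fixed $M$ in the normal model, the zero curve and a single bump of width $h$ and height proportional to $h^2$ give contiguous samples but different limit laws for $T_n$. No estimator of $F_m$ is then uniformly consistent on a ball about zero.

The next result shows that neither the order of the radius nor the range of bandwidths can be enlarged.

**Theorem 3.** (a) *If $nh^5/\log M$ is bounded, a data-driven choice of $m_0$ makes the conclusions of Theorem 2 hold for every fixed $m\in C^2$. The choice uses a positive lower bound for $c\lambda_n$.*

(b) *In the normal model there is a constant $C$, depending only on $K$, such that any estimator $\tilde F$ satisfies*
$$\limsup_n\ \inf_{m\in\mathcal B(0,C\lambda_n)}P_m\Big\{\sup_t|\tilde F(t)-F_m(t)|\le1/3\Big\}\le1/2.$$

(c) *In the normal model, if $nh^5/\log M$ is unbounded, then for any estimator $\tilde F$ and generic $m$,*
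$$\liminf_nP_m\Big\{\sup_t|\tilde F(t)-F_m(t)|\le1/3\Big\}\le1/2.$$

A lower bound for $c$ follows from upper bounds for $f$, $|f'|/f$ and $1/\sigma$.

## 3. An example and an application

Theorem 1 leaves open whether the original bars might keep their coverage even though $H^*$ is inconsistent. They do not. A wild bootstrap bar of individual size $p$ contains $m(x_k)$ when $\hat m_h(x_k)-m(x_k)$ lies in the closed interval between the $p/2$ and $1-p/2$ quantiles of (2.1). The direct, neighborhood and Bonferroni calibrations of Härdle and Marron all use sizes at least a constant times $1/M$.

**Proposition 1.** *In the normal model with $h\asymp n^{-1/5}$, consider wild bootstrap bars whose individual sizes are at least a positive constant times $1/M$. For generic $m$, their simultaneous coverage probability has lower limit zero.*

The cause is the underadjustment for bias that those authors noticed in their simulations. The pilot misses curvature on the scale $h$. For the same curves, the coverage of (2.5) tends to $1-\alpha$.

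For the application, suppose $\|m\|\le L$. Take $m_0=0$ and choose $h$ so that $c\lambda_n=L$. For any grid satisfying Assumption 3, the bars (2.5) then have length $O_P\{(\log M/n)^{2/5}\}$ and uniformly exact asymptotic coverage.

In particular let $M=\lceil(n/\log n)^{1/5}\rceil$. Join the upper endpoints linearly, do the same with the lower endpoints, and widen each side by $L(x-x_k)(x_{k+1}-x)/2$ on $[x_k,x_{k+1}]$. This interpolation follows Knafl, Sacks and Ylvisaker (1985). The resulting band contains $m$ on $[x_1,x_M]$ if and only if all the bars cover. Its coverage therefore tends to $1-\alpha$ uniformly over $\mathcal B(0,L)$, and its width has the minimax order $(\log n/n)^{2/5}$ of Stone (1982).

Exact coverage alone could be obtained artificially, by discarding a very conservative band with probability $\alpha$. Theorem 2 says more, since $\hat c_\alpha$ tracks the true quantile of $T_n$ at every level.

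A variant of the classical minimax bound shows that this order of length cannot be reduced, even if coverage is required only curve by curve.

**Proposition 2.** *In the normal model, let $\delta_n=o\{(\log M/n)^{2/5}\}$. For any closed error bars and generic $m$, the probability that all bars cover and have length at most $\delta_n$ has lower limit zero.*

These results describe what is asymptotically possible. We have not optimized $\gamma$ or $c$, the proof needs very large $M$, and we make no claim about moderate samples. Sharp values of $c$ and $C$ remain open, as does the law of the maximum over grids much denser than the bandwidth.

## 4. Proofs

Call a design *regular* if its empirical distribution function is uniformly within $n^{-1/2}\log n$ of the true one. This has probability tending to 1, whatever $m$ is. We argue conditionally on a regular design, with the $X_i$ in increasing order, and all bounds are uniform over such designs. The abbreviation w.h.p. means with probability tending to 1. Write $\sigma_i=\sigma(X_i)$, and fix a compact interval $I\subset(0,1)$ containing $[\underline x,\bar x]$ in its interior.

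If $\chi$ has bounded variation and support in $[-1,1]$, integration by parts gives, for $x\in I$ and small $\ell$,
$$\frac1{n\ell}\sum_i\chi\Big(\frac{X_i-x}{\ell}\Big)=\int\chi(v)f(x+\ell v)\,dv+O\Big(\frac{\log n}{\ell\sqrt n}\Big).\tag{4.1}$$
Since $u^2\le2^J\le2u^2$, all the $h_j$ are $n^{-1/5+o(1)}$. For these bandwidths the remainder is $n^{-3/10+o(1)}=o(\ell)$. Hence, uniformly in $x\in I$ and $\ell\in\{h_0,\dots,h_J\}$,
$$\sum_iw_i^2\sigma_i^2\sim\frac{c_K\sigma^2(x)}{n\ell f(x)},\qquad \sum_iw_i(X_i-x)=\ell^2\Big\{\frac{d_Kf'(x)}{f(x)}+o(1)\Big\},\qquad \sum_iw_i(X_i-x)^2\sim d_K\ell^2,\tag{4.2}$$
where $w_i=w_i(x,\ell)$. Taylor's formula gives a constant $C_1=C_1(K,f,\sigma)$ with
$$|b_{h_j}(x_k;m)|/s_k\le C_1R\,4^{-j}\max_{r=1,2}\sup_I|m^{(r)}|.\tag{4.3}$$
This holds for any function with a Lipschitz derivative, reading the supremum as an essential one. For fixed $m\in C^2$ there is also a continuous function $q_m$ such that, uniformly in $k$,
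$$\beta_k(m)=R\{q_m(x_k)+o(1)\}.\tag{4.4}$$

We use the following published results.

**(S)** [Sakhanenko (1985).] Independent centered variables $e_i$ can be coupled with independent centered normal variables $\eta_i$ of the same variances so that $E\max_l|\sum_{i\le l}(e_i-\eta_i)|^3\le C\sum_iE|e_i|^3$, where $C$ is absolute.

**(N)** [Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017).] If $\xi$ is centered normal in $\mathbb R^q$ with unit variances, raising every coordinate of $z$ by $a>0$ increases $P(\xi\le z)$ by at most $a(\sqrt{2\log q}+2)$.

**(P)** [Arratia, Goldstein and Gordon (1989).] Suppose each event $A_k$ is independent of the family of events indexed outside a neighborhood $N_k\ni k$, and let $\mu=\sum_kP(A_k)$. The probability that none occurs differs from $e^{-\mu}$ by at most
$$\mu^{-1}\sum_k\Big\{\sum_{l\in N_k}P(A_k)P(A_l)+\sum_{l\in N_k\setminus\{k\}}P(A_k\cap A_l)\Big\}.$$

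**(F)** [Fano's inequality and the Varshamov–Gilbert bound; see Tsybakov (2009), Chapter 2.] If $A_1,\dots,A_N$ are disjoint and each $P_i$ has Kullback–Leibler divergence at most $\kappa$ from a common law, then $N^{-1}\sum_iP_i(A_i)\le(\kappa+\log2)/\log N$. For $q\ge8$, the cube $\{0,1\}^q$ contains at least $2^{q/8}$ points at mutual Hamming distance at least $q/8$.

**Lemma 1.** *There are independent $\eta_i\sim N(0,\sigma_i^2)$ such that w.h.p., for all $k$ and all $\ell,\ell'\in\{h_0,\dots,h_J\}$,*
$$\Big|\sum_iw_i(x_k,\ell)(\varepsilon_i-\eta_i)\Big|\le n^{-1/15+o(1)}s_k,\tag{4.5}$$
$$\Big|\sum_iw_i(x_k,\ell)w_i(x_k,\ell')(\hat\varepsilon_i^2-\sigma_i^2)\Big|\le n^{-2/15+o(1)}s_k^2.\tag{4.6}$$
*This holds uniformly over $\|m\|\le L_n$, for any sequence $L_n=n^{o(1)}$.*

**Proof.** By (S), all partial sums of $\varepsilon_i-\eta_i$ are at most $n^{1/3}\log n$ in absolute value w.h.p. For $x\in I$, the sequence $i\mapsto w_i(x,\ell)$ has maximum and total variation $O(1/n\ell)$. Summation by parts bounds the weighted sum by $n^{-7/15+o(1)}$, simultaneously for all $x\in I$. Since $s_k=n^{-2/5+o(1)}$, this gives (4.5).

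Combine this with the bias bound $O(\|m\|h^2)$ and a union bound for $n$ normal variables. It follows that $|\hat\varepsilon_i-\varepsilon_i|\le n^{-2/5+o(1)}$ for all $X_i\in I$, w.h.p. Hence $\sum_{X_i\in I}|\hat\varepsilon_i^2-\varepsilon_i^2|\le n^{3/5+o(1)}$ w.h.p.

The variables $\varepsilon_i^2-\sigma_i^2$ have bounded moments of order $3/2$. By the inequalities of von Bahr and Esseen (1965) and Doob, their largest partial sum is $O_P(n^{2/3})$. Thus w.h.p.
$$\max_l\Big|\sum_{i\le l,\ X_i\in I}(\hat\varepsilon_i^2-\sigma_i^2)\Big|\le n^{2/3+o(1)}.\tag{4.7}$$
A product of two weight sequences has total variation at most $n^{-8/5+o(1)}$. Another summation by parts gives (4.6). □

Put
$$\xi_k=\sum_iw_i(x_k,h)\eta_i/s_k,\qquad T^0=\max_k|\xi_k+\beta_k|,\qquad \bar\beta=\bar\beta(m)=\max_k|\beta_k|.$$
The $\xi_k$ are standard normal, so $\max_k|\xi_k|\le2u$ w.h.p. With the uniformity of Lemma 1, it follows that w.h.p.
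$$|T^0-\bar\beta|\le2u,\qquad |T_n-T^0|\le n^{-1/16}.\tag{4.8}$$

The lower bounds use the next lemma. In applying it, we always intersect the events with the event that the design is regular.

**Lemma 2.** *In the normal model, let $A_n(m)$ be events such that, for each sample, the set of $m$ for which $A_n(m)$ occurs is closed in $C^2$. Suppose that every ball $\mathcal B$ of positive radius satisfies*
$$\liminf_n\inf_{m\in\mathcal B}P_m(A_n(m))\le q.$$
*Then $\liminf_nP_m(A_n(m))\le q$ for generic $m$.*

**Proof.** For fixed $n$, the law $P_m$ is continuous in $m$ in total variation. By Fatou's lemma, $m\mapsto P_m(A_n(m))$ is upper semicontinuous. The sets
$$\{m:P_m(A_n(m))\ge q+1/r\text{ for all }n\ge n_0\},\qquad r,n_0\in\mathbb N,$$
are therefore closed. By hypothesis they contain no ball, and their union contains all the exceptions. □

Our perturbations are built from $\psi(v)=(1-v^2)_+^3$. For $\ell\le1$ the function $A\psi((\cdot-x_k)/\ell)$ has norm at most $6|A|/\ell^2$. In the normal model its support contains at most $3n\ell$ design points when $\ell=n^{-1/5+o(1)}$. Let $S_n$ index a subgrid, obtained by keeping every $r$th point for a fixed $r$, whose spacing exceeds $2h$. Then $|S_n|\asymp M$, and the $\xi_k$ with $k\in S_n$ are independent. In the normal model we take $\eta_i=\varepsilon_i$.

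**Proof of Theorem 1.** (a) Normalize the numerator and denominator of $\hat m_g$ by $ng$, and write $K_g=g^{-1}K(\cdot/g)$. For $r\le2$, their $r$th derivatives differ on $I$ from $K_g*(mf)^{(r)}$ and $K_g*f^{(r)}$ by
$$O_P(n^{-1/2}g^{-r-1}\log n)=o_P(1).$$
This follows by summation by parts, from regularity of the design and the bound $O_P(\sqrt n)$ for the partial sums of the errors. So the first two derivatives of $\hat m_g$ converge to those of $m$, uniformly on $I$ and in probability. By (4.3),
$$\max_k|b_h(x_k;\hat m_g)/s_k-\beta_k|=o_P(R).\tag{4.9}$$
Under the hypothesis this is $o_P(1/u)$.

Given the data, apply (S) to the $\hat\varepsilon_iW_i$ with $X_i\in I$. The sum of their third absolute moments is $O_P(n)$. Their partial sums are therefore within $n^{1/3+o(1)}$ of a Brownian motion evaluated at the partial sums of $\hat\varepsilon_i^2$. By (4.7) and a union bound, these times may be replaced by the partial sums of $\sigma_i^2$, with an error of the same order.

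Summation by parts now shows that the vector (2.1), divided coordinatewise by $s_k$, is within $o_P(1/u)$ in maximum norm of a vector distributed as $\xi+\beta$. By (4.5) the same is true of the actual errors. Apply (N).

(b) Work along a subsequence on which $Ru\to\infty$. Let $A_n(m)$ be the event in the statement. It is closed in $m$, because $H_m$ is a continuous distribution function shifted by a continuous function of $m$. Given a ball $\mathcal B(m_0,L)$, put $\ell=\min(h,n^{-1/5})$ and
$$m_e=m_0+\frac{L\ell^2}6\sum_{k\in S_n}e_k\,\psi\Big(\frac{\cdot-x_k}\ell\Big),\qquad e\in\{0,1\}^{S_n}.\tag{4.10}$$
These curves lie in the ball. For $k\in S_n$ we have $\beta_k(m_e)=\beta_k(m_0)-e_k\Delta_k$, where
$$\Delta_k=\frac{L\ell^2}{6s_k}\Big\{1-\sum_iw_i(x_k,h)\psi\Big(\frac{X_i-x_k}\ell\Big)\Big\}.$$
Since $\ell\le h$, the sum is at most $\int K\psi+o(1)$, and $\int K\psi<1$. Thus $\Delta_k\ge\Delta:=c'L\min(R,1)$ for some $c'>0$, and $u\Delta\to\infty$.

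Suppose $e$ and $e'$ differ in at least $|S_n|/8$ places. After interchanging them if necessary, there is a set $S$ of at least $|S_n|/16$ indices on which $e_k=0$ and $e'_k=1$. The maximum of the independent normal variables $\xi_k$, $k\in S$, is within $O_P(1/u)$ of its median $\mu_S$. Take
$$z_k=s_k\{\beta_k(m_0)+\mu_S-\Delta/2\}\quad\text{for }k\in S,$$
and let the other coordinates tend to infinity. Then $H_{m_e}(z)\to0$ and $H_{m_{e'}}(z)\to1$, uniformly over such pairs. So $A_n(m_e)$ and $A_n(m_{e'})$ are disjoint for large $n$.

The divergence of $P_{m_e}$ from $P_{m_0}$ is at most
$$\tfrac12|S_n|(L\ell^2/6)^2\,3n\ell\le L^2|S_n|/24.$$
By (F), the average of $P_{m_e}(A_n(m_e))$ over a Varshamov–Gilbert set is at most $L^2/2+o(1)$. The radius $L$ can be decreased at will, so Lemma 2 applies with $q=0$. □

Theorem 2 rests on two more lemmas. The first is deterministic. For $z\in\mathbb C^J$ write $|z|_*=\max_j2^{-j}|z_j|$.

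**Lemma 3.** *Let $t\ge0$, let $y$ be real, and let $M$ exceed an absolute constant. For complex $\omega$ with $|\omega|\le u$,*
$$|G_t(y+\omega)|\le e^{5u|\omega|}\{G_t(y)+M^{-2}\}.\tag{4.11}$$
*Let $\theta\in\mathbb R^J$ satisfy $|\theta_j|\le a_j$, and put $p=G_t(y+\sum_j\theta_j)+M^{-2}$. Then*
$$\Big|Q_{t,y}(\theta)-G_t\Big(y+\sum_j\theta_j\Big)\Big|\le2^{-J}p.\tag{4.12}$$
*Moreover, for all $z\in\mathbb C^J$ and all complex $y'$ with $|y'-y|\le1$,*
$$|Q_{t,y'}(z)|\le p\,M^{1/30}\exp(u|z|_*/900).\tag{4.13}$$

**Proof.** Let $\phi$ be the standard normal density. The identity
$$G_t(y+\omega)=\int_{|v+y|>t}\phi(v)e^{v\omega-\omega^2/2}\,dv$$
holds for real $\omega$, and hence for complex $\omega$. The range $|v|\le4u$ contributes at most $e^{4u|\omega|+|\omega|^2/2}G_t(y)$ in modulus. The rest contributes at most
$$2e^{|\omega|^2/2}e^{u^2/2}\bar\Phi(3u)\le e^{|\omega|^2/2}M^{-8}.$$
This proves (4.11).

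Let $\Gamma(z)=G_t(y+\sum_jz_j)$, and let $\Pi_j$ truncate a power series at degree $r_j$ in $z_j$. Then
$$\Gamma-Q_{t,y}=\sum_{j=1}^J(1-\Pi_j)\Pi_{j+1}\cdots\Pi_J\Gamma.$$
The order of the truncations matters. In the $j$th term the larger variables $z_1,\dots,z_{j-1}$ are not expanded, so we may fix them at $\theta_1,\dots,\theta_{j-1}$. On the polydisc $|z_l|\le2a_l$, $l\ge j$, the argument of $G_t$ then differs from $y+\sum_l\theta_l$ by at most $3\sum_{l\ge j}a_l\le4a_j$. By (4.11), $|\Gamma|\le pe^{20ua_j}$ there.

By Cauchy's estimate, the term of the series with exponents $l_j,\dots,l_J$ has modulus at most $pe^{20ua_j}2^{-l_j-\dots-l_J}$ at $\theta$. Summing over $l_j>r_j$ and all the other exponents gives
$$pe^{20ua_j}2^{-r_j}2^{J-j}\le p\,2^{-J-j},$$
because $30\log2>20$. Summing over $j$ proves (4.12).

For (4.13), use the polydisc $|z_j|\le a_j$ in all the variables. There $y'+\sum_jz_j$ is within $1+\gamma u$ of $y+\sum_j\theta_j$. Cauchy's estimate and (4.11) bound the coefficients of $Q_{t,y'}$, and give for every $z\in\mathbb C^J$
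$$|Q_{t,y'}(z)|\le p\,e^{5u+5\gamma u^2}\prod_j(1+|z_j|/a_j)^{r_j}.$$
Now $1+|z_j|/a_j\le(8^j/\gamma)\exp(|z|_*/u)$. Also
$$\sum_jr_j\le10\gamma u^2+O(J^2),\qquad \sum_jjr_j\le\tfrac{40}3\gamma u^2+O(J^3),$$
and $J=O(\log u)$. For large $M$ it follows that
$$|Q_{t,y'}(z)|\le p\exp\big[\gamma u^2\{33+10\log(1/\gamma)\}+11\gamma u|z|_*\big].$$
With $\gamma=10^{-4}$, the first term in the exponent is below $0.026\log M$, and $11\gamma<1/900$. □

From now on take $c=\gamma/(5C_1)$ and $m\in\mathcal B(m_0,c\lambda_n)$. Put
$$y_k=\beta_k(m_0),\qquad \theta_{kj}=\frac1{s_k}\sum_iv_{ikj}(m-m_0)(X_i).$$
Then $s_k\theta_{kj}=b_{h_{j-1}}(x_k;m-m_0)-b_{h_j}(x_k;m-m_0)$. Hence (4.3) gives
$$|\theta_{kj}|\le a_j,\qquad |\beta_k-y_k|\le\gamma u,\qquad \Big|\beta_k-y_k-\sum_j\theta_{kj}\Big|\le\gamma u4^{-J}\le u^{-3}.\tag{4.14}$$

**Lemma 4.** *Under the conditions of Theorem 2, for large $n$ and all $t\ge0$,*
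$$\max_kG_t(\beta_k)\le M^{-1/4}\{1+\Lambda(t)\}.\tag{4.15}$$
*Also $\sup_{t\ge0}|P(T^0\le t)-e^{-\Lambda(t)}|\to0$. Both statements are uniform over the ball.*

**Proof.** Use (4.4) for $m_0$, together with $R=O(u)$ and (4.14). They show that $|\beta_k|\ge\bar\beta-u/4$ at all grid points in a fixed neighborhood of a maximizer of $|q_{m_0}|$ on $[\underline x,\bar x]$. These points make up at least a fixed fraction $\kappa>0$ of the grid.

Let $t_0=\bar\beta+u/2$. For $t\le t_0$,
$$\Lambda(t)\ge\kappa M\bar\Phi(3u/4)=M^{7/16+o(1)}\ge M^{1/4}.$$
For $t\ge t_0$, every $G_t(\beta_k)$ is at most $2\bar\Phi(u/2)\le M^{-1/4}$. Together these prove (4.15).

Let $t\ge t_0$, and apply (P) to the events $A_k=\{|\xi_k+\beta_k|>t\}$. The neighborhoods $N_k=\{l:|x_l-x_k|\le2h\}$ have bounded size. By (4.1), the correlation of $\xi_k$ and $\xi_l$ is
$$(K*K)((x_k-x_l)/h)/c_K+o(1).$$
Since $Mh=O(1)$, for $k\ne l$ its modulus is at most some fixed $\rho<1$.

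Put $v=t-\max(|\beta_k|,|\beta_l|)$, so that $v\ge u/2$. On $A_k\cap A_l$ we have $|\xi_k|+|\xi_l|>2v$. Therefore
$$P(A_k\cap A_l)\le4\bar\Phi\big(v\sqrt{2/(1+\rho)}\big)=o(\bar\Phi(v))=o\{P(A_k)+P(A_l)\}.$$
The bound in (P) thus tends to zero uniformly for $t\ge t_0$. For $t<t_0$, both $P(T^0\le t)$ and $e^{-\Lambda(t)}$ are at most their values at $t_0$, which tend to zero. □

**Proof of Theorem 2.** We first treat an idealized form of (2.4). Let $\zeta_{kj}=\sum_iv_{ikj}\eta_i/s_k$, and let $\Sigma_k$ be the covariance matrix of $\zeta_k=(\zeta_{kj})_{j\le J}$. By (4.2), the standard deviation of $\zeta_{kj}$ is at most $2\cdot2^{j/2}$ for large $n$.

Let $V$ be standard normal in $\mathbb R^J$ and independent of everything else, with Euclidean norm $|V|$. Then for large $n$
$$|\Sigma_k^{1/2}V|_*\le\sqrt2\,|V|,\qquad E e^{u|V|/300}\le2^{J/2}e^{u^2/90000}\le M^{1/1000}.\tag{4.16}$$
The second bound uses $u|V|/300\le|V|^2/4+u^2/90000$. Define
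$$U_k(t)=E_V\,Q_{t,y_k}\big(\theta_k+\zeta_k+\iota\Sigma_k^{1/2}V\big),\qquad p_k=G_t\Big(y_k+\sum_j\theta_{kj}\Big)+M^{-2}.$$
Applying (4.11) in both directions, with the last bound in (4.14), gives
$$|p_k-G_t(\beta_k)|\le o(1)G_t(\beta_k)+3M^{-2}.\tag{4.17}$$
With (4.15), this shows that for large $n$
$$\sum_kp_k\le3\{1+\Lambda(t)\},\qquad \max_kp_k\le3M^{-1/4}\{1+\Lambda(t)\}.\tag{4.18}$$

*The mean.* The real and imaginary parts of $\zeta_k+\iota\Sigma_k^{1/2}V$ are independent and have the same centered normal law. The law of this vector is therefore unchanged by multiplication with any complex number of modulus 1. So every homogeneous polynomial of positive degree in it has mean zero, and
$$EU_k(t)=Q_{t,y_k}(\theta_k).$$
By (4.12), (4.17) and (4.18), uniformly in $t$,
$$\Big|\sum_kEU_k(t)-\Lambda(t)\Big|\le o(1)\{1+\Lambda(t)\}.$$

*The variance.* Jensen's inequality, (4.13) and (4.16) give
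$$E|U_k(t)|^2\le p_k^2M^{1/15}e^{\gamma u^2/450}\big(Ee^{u|V|/300}\big)^2\le p_k^2M^{1/10}.$$
The variables $U_k(t)$ and $U_l(t)$ are independent unless $l\in N_k$. By (4.18),
$$\operatorname{Var}\sum_kU_k(t)=O(M^{1/10-1/4})\{1+\Lambda(t)\}^2.$$
By Chebyshev's inequality, a deviation from the mean larger than $M^{-1/20}\{1+\Lambda(t)\}$ has probability $O(M^{-1/20})$. Since $|\mathcal T|\le u^4+1$, w.h.p. no such deviation occurs at any $t\in\mathcal T$.

*The actual estimator.* A union bound gives $\max_k|\zeta_k|_*\le2u$ w.h.p. Work on this event and on the event of Lemma 1.

Given the data, the imaginary part of $(\hat s_k/s_k)Z_k^*$ is centered normal with some covariance $\hat\Sigma_k$. Represent it as $\hat\Sigma_k^{1/2}V$. By (4.6), in operator norm,
$$\|\hat\Sigma_k^{1/2}-\Sigma_k^{1/2}\|\le\|\hat\Sigma_k-\Sigma_k\|^{1/2}\le n^{-1/15+o(1)}.$$
Put $\tau=n^{-1/16}$. The quantities $y_k$, $\theta_{kj}$, $\zeta_{kj}$ and $\|\Sigma_k\|$ are all at most $n^{o(1)}$ in size. So (4.5) and (4.6) give $|\hat y_k-y_k|\le\tau$. They also show that each coordinate of
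$$D_k=Z_k^*-\big(\theta_k+\zeta_k+\iota\Sigma_k^{1/2}V\big)$$
has modulus at most $\tau(1+|V|)$. Consider the entire function
$$\varphi(\omega)=Q_{t,\,y_k+\omega(\hat y_k-y_k)}\big(\theta_k+\zeta_k+\iota\Sigma_k^{1/2}V+\omega D_k\big).$$
On the disc $|\omega|\le1/\tau$, (4.13) bounds it by
$$p_kM^{1/30}\exp\{u(3u+3|V|)/900\}.$$
By the Schwarz lemma, $|\varphi(1)-\varphi(0)|$ is at most $2\tau$ times this bound. Averaging over $V$ with (4.16), and summing over $k$, gives
$$\Big|\hat\Lambda(t)-\sum_kU_k(t)\Big|\le\tau M^{1/10}\sum_kp_k=o(1)\{1+\Lambda(t)\},$$
because $M\le n^{1/5+o(1)}$.

*Conclusion.* The three steps show that w.h.p.
$$|\hat\Lambda(t)-\Lambda(t)|\le o(1)\{1+\Lambda(t)\}\quad\text{for all }t\in\mathcal T.$$
Hence $\max_{t\in\mathcal T}|\hat F(t)-e^{-\Lambda(t)}|\to0$ in probability.

Let $F^0$ be the distribution function of $T^0$, which is continuous. By (N) applied to $(\xi,-\xi)$, it changes by $O(1/u)$ between adjacent points of $\mathcal T$. Since $\bar\beta=O(u)$, (4.8) gives $T^0=O_P(u)$, so $F^0(\max\mathcal T)\to1$. Lemma 4 now yields $\sup_t|\hat F(t)-F^0(t)|\to0$ in probability. By (4.8) and (N), $\sup_t|F_m(t)-F^0(t)|\to0$. This proves the first assertion.

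For every small $\delta>0$, it follows that w.h.p. $\hat c_\alpha$ lies between the $1-\alpha-\delta$ and $1-\alpha+\delta$ quantiles of $F^0$. Thus $\hat c_\alpha=O_P(u)$, and $P_m(T_n\le\hat c_\alpha)$ is within $\delta+o(1)$ of $1-\alpha$. All bounds were uniform over the ball. □

**Proof of Theorem 3.** (a) Choose $L_0>0$ with $L_0\le c\lambda_n$ for large $n$, and a dense sequence $m_1,m_2,\dots$ in $C^2$. Use as reference curve the first $m_\nu$ for which $\mathcal B(m_\nu,L_0)$ is within $n^{-1/10}$ of $\hat m_h$ in the supremum norm on $[0,1]$.

For fixed $m$, the bias of $\hat m_h$ is at most $\|m\|h$ on all of $[0,1]$. Its noise is uniformly $O_P(n^{-1/2}/h)$, by summation by parts. So $\sup|\hat m_h-m|=o_P(n^{-1/10})$.

Let $\nu(m)$ be the first index whose ball contains $m$. Bounds on first and second divided differences survive uniform limits. Each of the finitely many earlier balls therefore has positive supremum distance from $m$. Thus $\nu(m)$ is selected w.h.p., and Theorem 2 applies with $m_0=m_{\nu(m)}$.

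(b) and (c). Call $m_0$ *flat-topped* if $m_0''$ is Lipschitz and $|m_0''|$ equals its maximum over $[\underline x,\bar x]$ throughout some nondegenerate subinterval. The zero curve is flat-topped.

Such curves are dense. To see this, start with a polynomial that is not linear, and clip its second derivative on $[\underline x,\bar x]$ slightly below the maximal modulus. Extend the change in the second derivative by constants outside that interval, and integrate the change twice.

Fix a flat-topped $m_0$. Let $\varsigma$ be the sign of $m_0''$ on the subinterval, with $\varsigma=1$ if it vanishes there. Let $S$ consist of the $k\in S_n$ for which $x_k$ lies in the subinterval, so that $|S|\asymp M$. Put $s=(c_K/nh)^{1/2}$. In the normal model the remainder in (4.1) is a negative power of $n$, while $R=n^{o(1)}$. Hence, uniformly in $k$,
$$\beta_k(m_0)=\frac{h^2d_K}{2s}\,m_0''(x_k)+o(1).$$
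In particular $\varsigma\beta_k(m_0)=\bar\beta(m_0)+o(1)$ for $k\in S$.

For $k\in S$ define
$$m_{(k)}=m_0-8\varsigma us\,\psi\Big(\frac{\cdot-x_k}{\delta h}\Big),$$
where $\delta\in(0,1)$ is a small constant depending only on $K$. The perturbation has norm at most $C\lambda_n$, with $C=48\sqrt{c_K}/\delta^2$. The weights $w_i(x_k,h)$ give its support total mass $O(\delta)$. So for small $\delta$ and large $n$,
$$\bar\beta(m_{(k)})\ge\bar\beta(m_0)+7u.\tag{4.19}$$

The sum of squares of the perturbation over the design is at most $192c_K\delta u^2$. For small $\delta$ this is at most $\frac12\log M$. The supports are disjoint, so the chi-square divergence of $|S|^{-1}\sum_{k\in S}P_{m_{(k)}}$ from $P_{m_0}$ is at most $M^{1/2}/|S|$, which tends to zero.

Given $\tilde F$, let $\tilde\beta=\inf\{t:\tilde F(t)\ge1/2\}$ and
$$A_n(m)=\{|\tilde\beta-\bar\beta(m)|\le3u\}.$$
By (4.19), $A_n(m_0)$ is disjoint from every $A_n(m_{(k)})$. Therefore
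$$P_{m_0}(A_n(m_0))+\frac1{|S|}\sum_{k\in S}P_{m_{(k)}}(A_n(m_{(k)}))\le1+o(1),$$
and so
$$\inf_{m\in\mathcal B(m_0,C\lambda_n)}P_m(A_n(m))\le1/2+o(1).\tag{4.20}$$
By (4.8), the event $\sup_t|\tilde F(t)-F_m(t)|\le1/3$ implies $A_n(m)$ for large $n$, with the uniformity of Lemma 1. Taking $m_0=0$ proves (b).

In case (c), $\liminf_n\lambda_n=0$. Every ball then contains $\mathcal B(m_0,C\lambda_n)$ for some flat-topped $m_0$ and infinitely many $n$. The events $A_n(m)$ are closed in $m$, so (4.20) and Lemma 2 with $q=1/2$ complete the proof. □

**Proof of Proposition 1.** Given a ball $\mathcal B(m_0,L)$, let $m$ be the curve (4.10) with every $e_k=1$. Since $R\asymp1$, there is a constant $\Delta>0$ with $\beta_k(m)\le\beta_k(m_0)-\Delta$ for all $k\in S_n$.

The perturbation has height $O(h^2)$. It therefore changes the first two derivatives of $\hat m_g$ on $I$ by $O(h^2/g^2)=o(1)$. By (4.3) and (4.9), the standardized bootstrap bias is $\beta_k(m_0)+o_P(1)$, uniformly in $k$.

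W.h.p. the summands $w_i(x_k,h)\hat\varepsilon_iW_i/s_k$ are bounded by $n^{-1/3}$, and their variances add to $1+O(n^{-1/8})$. By Bernstein's inequality, their sum is at most $-u-\Delta/4$ with bootstrap probability $o(1/M)$. So w.h.p. every standardized lower quantile exceeds $\beta_k(m_0)-u-\Delta/2$.

Coverage then requires $\xi_k\ge-u+\Delta/2$ for all $k\in S_n$. But $\min_{k\in S_n}\xi_k=-u+o_P(1)$, so the coverage probability tends to zero. Apply Lemma 2 with $q=0$. □

**Proof of Proposition 2.** Put $\ell=(\log M/n)^{1/5}$. For large $n$ there are at least $M^{1/2}$ grid points more than $2\ell$ apart. Given a ball $\mathcal B(m_0,L)$, consider the curves
$$m_0+(L\ell^2/6)\,\psi((\cdot-x_k)/\ell),$$
one for each of these points. For large $n$, bars of length at most $\delta_n$ cannot cover two of them. Their divergences from $P_{m_0}$ are at most $L^2(\log M)/24$. By (F), the average probability of the event in the statement is at most $L^2/12+o(1)$. Let $L$ decrease to zero, and apply Lemma 2 with $q=0$. □
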